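# ON THE DOMAIN OF THE GAP FUNCTION IN PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Nikaido-Isoda gap function is finite exactly where every player has a feasible reply. We ask which shapes this domain can take if the constraints are continuously differentiable and convex only in the player's own variable. Suppose that a player's strategy sets are bounded and that the Mangasarian-Fromovitz condition holds with respect to all variables. We prove that the opponents' decisions which admit a reply then form a manifold with boundary, with bi-Lipschitz charts, although this set need not be locally an epigraph. The constraint qualification is also necessary for the manifold property to survive small perturbations. For two players, the same results hold for the domain of the gap function itself. The manifold boundary is exactly where the Slater condition fails, which confirms a conjecture of Harms, Kanzow and Stein for bounded strategy sets. The main tool is an implicit function theorem for marginal functions which can apply at Clarke critical points.

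**Key Words:** Generalized Nash equilibrium problem, player convexity, Nikaido-Isoda function, Slater condition, marginal function, Lipschitz manifold.

**AMS subject classifications:** 91A10, 90C31, 49J52.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), $N\ge2$ players choose the blocks $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Player $\nu$ minimizes a cost $\theta_\nu(\cdot,x^{-\nu})$ over the strategy set
$$X_\nu(x^{-\nu}):=\{y\in\mathbb R^{n_\nu}\mid g^\nu(y,x^{-\nu})\le0\},$$
and $x$ is an equilibrium if all its blocks are optimal simultaneously. See [5] for a survey. The following hypothesis is in force throughout.

**Assumption 1.1** *The functions $\theta_\nu$ and the finitely many components of $g^\nu$ are continuously differentiable on $\mathbb R^n$ and convex in $x^\nu$.*

For fixed $\alpha>0$, the gap function is $V:=\sum_\nu V_\nu$ with
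$$V_\nu(x):=\sup_{y\in X_\nu(x^{-\nu})}\Big[\theta_\nu(x)-\theta_\nu(y,x^{-\nu})-\frac\alpha2\|x^\nu-y\|^2\Big],\qquad\sup\emptyset:=-\infty.\tag{1}$$
Put $W_\nu:=\{x\mid g^\nu(x)\le0\}$ and $W:=\bigcap_\nu W_\nu$. Then $V\ge0$ on $W$, and the zeros of $V$ in $W$ are the equilibria [4]. The set $\operatorname{dom}V$ on which $V$ is finite consists of all $x$ for which $\Omega(x):=\prod_\nu X_\nu(x^{-\nu})$ is nonempty.

Harms, Kanzow and Stein [8] analyze the differentiability of $V$ outside the set $D_1$ of those $x\in W$ at which some strategy set violates the Slater condition. They prove
$$W\setminus D_1=W\cap\operatorname{int}\operatorname{dom}V\tag{2}$$
if all constraints are convex in the *whole* vector $x$ and the Mangasarian-Fromovitz constraint qualification (MFCQ) holds in each $W_\nu$ [8, Theorem 3.9]. They conjecture that (2) holds under mild assumptions, and expect that full convexity can be relaxed.

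Behind this conjecture lies a question which, to our knowledge, has not been raised: *what can $\operatorname{dom}V$ look like?* Under full convexity it is a convex set. Under Assumption 1.1 it is built from projections of the nonconvex sets $W_\nu$, and projections of smooth domains are in general not manifolds.

The closest results do not answer this question. Guddat, Jongen and Rückmann [6] show that MFCQ makes a compact feasible set a topologically stable manifold with boundary. This describes $W_\nu$, but not its projection. Clarke's implicit function theorem [1], Rockafellar's characterization of Lipschitz epigraphs [14], and the symmetric MFCQ of generalized semi-infinite programming [7] rely on one direction which is transversal to the boundary throughout a neighborhood. We will see that no such direction need exist. For linear games, Stein and Sudermann-Merx [15] bypass the boundary of $\operatorname{dom}V$ by extending $V$. Jordan and Kamgarpour [10] study equilibrium existence for player convex constraints under a playerwise MFCQ.

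We show that convexity of the strategy sets can replace the missing transversal direction. Let MFCQ hold in each $W_\nu$.

- If the strategy sets are bounded, each $\operatorname{dom}X_\nu$ is bi-Lipschitz equivalent to a half-space near each of its non-interior points. MFCQ is necessary and sufficient for this property to persist under perturbations (Theorem 5.1). The same holds for $\operatorname{dom}V$ if $N=2$. For $N\ge3$, MFCQ in the graph of $\Omega$ is sufficient (Corollary 5.2).
- These domains need not be locally epigraphs, even for bilinear constraints (Example 5.3).
- If $W_\nu$ is compact, then $\operatorname{dom}X_\nu$ is a compact $C^1$ domain up to a bi-Lipschitz homeomorphism of the ambient space. Every compact $C^1$ domain occurs (Theorem 5.4).
- Identity (2) holds for bounded strategy sets and can fail for unbounded ones. In both cases, $W\setminus D_1$ consists exactly of the points of $W$ near which $V$ is bounded (Theorem 4.2).

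Section 2 fixes the notation, and Section 3 proves the implicit function theorem on which these results rest. Sections 4 and 5 treat the interior and the boundary of the domain, respectively. Section 6 contains final remarks.

## 2 Partially Convex Systems

A *partially convex system* is a $C^1$ mapping $g:\mathbb R^k\times\mathbb R^d\to\mathbb R^m$, $k,d\ge1$, whose components $g_i(y,p)$ are convex in $y$. We write
$$X(p):=\{y\mid g(y,p)\le0\},\qquad\operatorname{dom}X:=\{p\mid X(p)\ne\emptyset\},\qquad\operatorname{gph}X:=\{(y,p)\mid g(y,p)\le0\}.$$
This covers $X=X_\nu$ with $p=x^{-\nu}$. It also covers $X=\Omega$ with $p=x$, by means of the *stacked system* $g^\nu(y^\nu,x^{-\nu})\le0$, $\nu=1,\dots,N$. Perturbations of $g$ are measured by uniform convergence of $g$ and $Dg$ on compact sets.

MFCQ holds at $z=(y,p)\in\operatorname{gph}X$ if some $\xi\in\mathbb R^k\times\mathbb R^d$ satisfies $Dg_i(z)\xi<0$ for all $i$ with $g_i(z)=0$. We say that it holds *over* $\bar p$ if it holds at all points of $X(\bar p)\times\{\bar p\}$. Since $\xi$ may move the parameter, this does not imply the Slater condition for $X(\bar p)$, that is, the solvability of $g(y,\bar p)<0$.

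For a locally Lipschitz function $F$ we use the derivatives
$$D^+F(z;\xi):=\limsup_{t\searrow0}\frac{F(z+t\xi)-F(z)}t\ \le\ F^\circ(z;\xi):=\limsup_{z'\to z,\ t\searrow0}\frac{F(z'+t\xi)-F(z')}t .$$
The Clarke derivative $F^\circ$ is sublinear in $\xi$ and upper semicontinuous in $z$. For $F=\max_ig_i$, it is the maximum of $Dg_i(z)\xi$ over the indices with $g_i(z)=F(z)$ [1, Propositions 2.1.1 and 2.3.12]. At a zero of this $F$, MFCQ therefore means that $F^\circ(z;\xi)<0$ for some $\xi$.

Closed Euclidean balls are denoted by $B(y,r)$, and $B_r:=B(0,r)$.

**Lemma 2.1** *Let $F(y,p)$ be continuous, and convex in $y$. Let $y_0$ minimize $F(\cdot,\bar p)$, and let all minimizers lie in $\operatorname{int}B(y_0,R)$. Then, for $p$ near $\bar p$, the infimum of $F(\cdot,p)$ over $\mathbb R^k$ is attained in $B(y_0,R)$.*

**Proof.** For $p$ near $\bar p$ we have $F(y,p)>F(y_0,p)$ on the sphere $\|y-y_0\|=R$. By convexity, the same inequality holds outside the ball. □

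Together with Danskin's theorem [2], the lemma gives the following familiar fact.

**(D)** If $L$ is $C^1$ and strongly convex in $y$, uniformly in $p$, then $\min_yL(y,p)$ is a $C^1$ function of $p$. Its gradient is $\nabla_pL(y(p),p)$, where $y(p)$ is the minimizer.

A *chart at $\bar p$* is a bi-Lipschitz homeomorphism between open neighborhoods of $\bar p$ which fixes $\bar p$. A set $D\subset\mathbb R^d$ is *weakly Lipschitz at $\bar p\in D$* if either $\bar p\in\operatorname{int}D$, or $D$ coincides near $\bar p$ with the preimage of a closed half-space under a chart (cf. [11]). Two sets are *Lipschitz equivalent* if a bi-Lipschitz homeomorphism of $\mathbb R^d$ maps one onto the other.

## 3 An Implicit Function Theorem for Marginal Functions

The following is our main technical result. Its hypothesis is checked separately at each minimizer, and the directions belonging to different minimizers need not be related.

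**Theorem 3.1** *Let $F:\mathbb R^k\times\mathbb R^d\to\mathbb R$ be locally Lipschitz, and convex in $y$. Put $h(p):=\inf_yF(y,p)$, and let the set $S$ of minimizers of $F(\cdot,\bar p)$ be nonempty and bounded. Let $T\subset\mathbb R^d$ be a linear subspace such that for each $y\in S$ there is some $(w,v)\in\mathbb R^k\times T$ with*
$$F^\circ((y,\bar p);(w,v))<0 .$$
*Then there are a unit vector $e\in T$ and a chart $\Psi$ at $\bar p$ such that, for all $p$ near $\bar p$,*
$$h(p)=h(\bar p)+\langle e,\Psi(p)-\bar p\rangle\qquad\text{and}\qquad\Psi(p)-p\in T .$$

In the proof we restrict $y$ to a ball and shrink this ball in finitely many steps. Wherever a step changes the marginal function, the old and the new minimizers are close to each other, so the two marginal functions have a common descent direction there. Sliding along this direction transforms one function into the other. The next two lemmas supply these ingredients.

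**Lemma 3.2** *Let $f:\mathbb R^k\to\mathbb R$ be convex, $0<r<r'$, and $\min_{B_{r'}}f<\min_{B_r}f$. Then the set $C:=\{y\in B_{r'}\mid f(y)\le\min_{B_r}f\}$ has diameter at most $2\sqrt{r'^2-r^2}$.*

**Proof.** A point of $C\cap\operatorname{int}B_r$ would be a local, hence a global, minimizer of $f$. This is excluded by hypothesis. As $C$ is convex, all $y,y'\in C$ thus satisfy $\|y+y'\|\ge2r$. The parallelogram identity gives $\|y-y'\|^2\le4r'^2-4r^2$. □

The second lemma is a Lipschitz variant of the classical deformation along a flow, as used in [12, 6]. Its vector field vanishes wherever the two functions agree.

**Lemma 3.3** *Let the functions $f_0\le f_1$ and the vector field $u$ be Lipschitz near $0\in\mathbb R^d$, and let $\delta:=f_1-f_0$ vanish at $0$. Assume that, for some $c,\kappa>0$ and all $p$ near $0$,*
$$\|u(p)\|\le c\,\delta(p),\qquad D^+f_i(p;u(p))\le-\kappa\,\delta(p),\quad i=0,1 .$$
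*Then $f_1\circ\Phi=f_0$ for a chart $\Phi$ at $0$ which moves points along trajectories of $u$.*

**Proof.** Since $u(0)=0$, the flow $\phi_t(p)$ of $u$ exists for $|t|\le2$ and $p$ near $0$. It fixes $0$ and is Lipschitz in $p$, uniformly in $t$. For a Lipschitz function $f$, the function $t\mapsto f(\phi_t(p))$ is Lipschitz, and its derivative equals $D^+f(\phi_t(p);u(\phi_t(p)))$ almost everywhere.

Let $L$ be a Lipschitz constant of $\delta$. Then $|\frac d{dt}\delta(\phi_t(p))|\le Lc\,\delta(\phi_t(p))$, so that
$$\delta(\phi_t(p))\ge \exp(-Lc)\,\delta(p)\qquad\text{for }|t|\le1.\tag{3}$$
Put $f_a:=(1-a)f_0+af_1$ for $a\in[0,1]$. For $-2\le s\le t\le2$, the assumptions yield
$$f_a(\phi_s(p))-f_a(\phi_t(p))\ \ge\ \kappa\int_s^t\delta(\phi_\tau(p))\,d\tau\ \ge\ \frac\kappa c\,\|\phi_t(p)-\phi_s(p)\|.\tag{4}$$

Let $a,b\in[0,1]$ with $|a-b|\le\kappa\exp(-Lc)$. As $|f_a(p)-f_b(p)|=|a-b|\,\delta(p)$, the estimates (3) and (4) give
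$$f_b(\phi_1(p))\le f_a(p)\le f_b(\phi_{-1}(p)).$$
Hence $f_b(\phi_{t(p)}(p))=f_a(p)$ for some $t(p)\in[-1,1]$. By (4), the point $\Phi_{ab}(p):=\phi_{t(p)}(p)$ is uniquely determined.

For $p,q$ near $0$ and $t:=t(p)$, estimate (4) along the trajectory of $q$ shows
$$\begin{aligned}\|\Phi_{ab}(q)-\phi_t(q)\|&\le\frac c\kappa\,|f_a(q)-f_b(\phi_t(q))|\\&\le\frac c\kappa\Big(|f_a(q)-f_a(p)|+|f_b(\phi_t(p))-f_b(\phi_t(q))|\Big).\end{aligned}$$
The right-hand side and $\|\phi_t(q)-\Phi_{ab}(p)\|=\|\phi_t(q)-\phi_t(p)\|$ are both bounded by a constant multiple of $\|p-q\|$. Thus $\Phi_{ab}$ is Lipschitz.

The point $\Phi_{ba}(\Phi_{ab}(p))$ has the form $\phi_t(p)$ with $|t|\le2$, and $f_a$ takes the value $f_a(p)$ there. By (4), it equals $p$. The same holds with $a$ and $b$ interchanged, so $\Phi_{ab}$ is a chart with $f_b\circ\Phi_{ab}=f_a$. A finite composition of such charts leads from $a=0$ to $b=1$. □

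**Proof of Theorem 3.1.** We may assume $\bar p=0$, $0\in S$ and $h(0)=0$. The functions
$$h_r(p):=\min_{y\in B_r}F(y,p),\qquad r>0,$$
are Lipschitz near $0$ and vanish at $0$. By Lemma 2.1, $h=h_R$ near $0$ for some $R>0$.

*Step 1: Choice of constants.* Since $S$ is compact and $F^\circ$ is upper semicontinuous, there are points $y_1=0,y_2,\dots,y_J\in S$, radii $\rho_j>0$, unit vectors $(w_j,v_j)\in\mathbb R^k\times T$, a number $\kappa>0$ and an open neighborhood $P$ of $0$ with the following properties. The interiors of the balls $B(y_j,\rho_j)$ cover $S$, and
$$F^\circ((y,p);(w_j,v_j))\le-2\kappa\qquad\text{for }y\in B(y_j,2\rho_j),\ p\in P.\tag{5}$$
Choose $\eta>0$ such that $R/\eta$ is an integer and $2\sqrt{2R\eta}\le\min_j\rho_j$. Put $\mathcal R:=\{\eta,2\eta,\dots,R\}$. After shrinking $P$, we have for all $r\in\mathcal R$ and $p\in P$:

(i) $F(0,p)-h_r(p)\le\kappa\eta$;

(ii) every minimizer of $F(\cdot,p)$ on $B_r$ lies in some $B(y_j,\rho_j)$.

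Property (i) follows from continuity. Property (ii) holds because, for $p\to0$, all cluster points of such minimizers belong to $S$.

*Step 2: Descent directions.* Let $r\in\mathcal R$ and $p\in P$, and let $y$ minimize $F(\cdot,p)$ on $B_r$. Consider weights $\omega_j\ge0$ such that $\omega_j>0$ only if $y\in B(y_j,2\rho_j)$. With $(w,v):=\sum_j\omega_j(w_j,v_j)$ and $\omega:=\sum_j\omega_j$, we claim that
$$D^+h_r(p;v)\le-\kappa\omega.\tag{6}$$
Indeed, for $t>0$ the point $\frac r{r+t\omega}(y+tw)$ lies in $B_r$. Convexity in $y$ gives
$$h_r(p+tv)\le\frac r{r+t\omega}F(y+tw,p+tv)+\frac{t\omega}{r+t\omega}F(0,p+tv).$$
Subtract $h_r(p)=F(y,p)$, divide by $t$, and let $t\searrow0$. By sublinearity, (5) and (i),
$$D^+h_r(p;v)\le F^\circ((y,p);(w,v))+\frac\omega r\big(F(0,p)-h_r(p)\big)\le-2\kappa\omega+\kappa\omega .$$

*Step 3: Shrinking the ball.* Let $r$ and $r':=r+\eta$ belong to $\mathcal R$. Put $f_0:=h_{r'}$, $f_1:=h_r$ and $\delta:=f_1-f_0\ge0$. Define
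$$\omega_j(p):=\max\big\{(h_r(p)-F(y,p))_+\ \big|\ y\in B_{r'}\cap B(y_j,\rho_j)\big\},\qquad u(p):=\sum_j\omega_j(p)\,v_j,$$
where $\omega_j:=0$ if the intersection is empty. These functions are Lipschitz near $0$. We have $0\le\omega_j\le\delta$, and $\max_j\omega_j=\delta$ by (ii). In particular, $\|u\|\le J\delta$.

Suppose that $\omega_j(p)>0$. Then $\delta(p)>0$, and the set
$$C(p):=\{y\in B_{r'}\mid F(y,p)\le h_r(p)\}$$
meets $B(y_j,\rho_j)$. By Lemma 3.2, its diameter is at most $2\sqrt{2R\eta}\le\rho_j$, so $C(p)\subset B(y_j,2\rho_j)$. Moreover, $C(p)$ contains the minimizers of $F(\cdot,p)$ on $B_r$ as well as those on $B_{r'}$. Hence (6) applies to both radii with the same weights, and
$$D^+f_i(p;u(p))\le-\kappa\sum_j\omega_j(p)\le-\kappa\,\delta(p),\qquad i=0,1.$$
Lemma 3.3 now provides a chart $\Phi_r$ with $h_{r+\eta}=h_r\circ\Phi_r$. Composing these finitely many charts, we obtain $h=h_\eta\circ\Phi$ near $0$. All vector fields used take values in $T$, so $\Phi(p)-p\in T$.

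*Step 4: The smallest ball.* Since $B_\eta\subset B(y_1,2\rho_1)$, estimate (6) gives $D^+h_\eta(p;v_1)\le-\kappa$ on $P$. Thus $v_1\ne0$, and $h_\eta$ increases at rate at least $\kappa$ in the direction $e:=-v_1/\|v_1\|$. The Lipschitz mapping
$$\Lambda(p):=p+(h_\eta(p)-\langle e,p\rangle)\,e$$
keeps the component $p^\perp$ of $p$ orthogonal to $e$ and replaces $\langle e,p\rangle$ by $h_\eta(p)$. With a Lipschitz constant $L$ of $h_\eta$, we have near $0$
$$\kappa\,|\langle e,p-q\rangle|\le|h_\eta(p)-h_\eta(q)|+L\|p^\perp-q^\perp\|.$$
Hence $\Lambda$ is bi-Lipschitz and, by invariance of domain, a chart. The assertion holds with $\Psi:=\Lambda\circ\Phi$. □

The subspace $T$ allows us to keep a deformation parameter fixed. This leads to a global statement.

**Theorem 3.4** *Let $F:\mathbb R^k\times\mathbb R^d\times\mathbb R\to\mathbb R$ be locally Lipschitz, and convex in $y$. For $s$ near $\bar s$, let the sets $\{(y,p)\mid F(y,p,s)\le0\}$ lie in a common bounded set, and let $A_s$ denote their projections to $\mathbb R^d$. Assume that for each zero $z$ of $F(\cdot,\cdot,\bar s)$ there is some $\xi\in\mathbb R^k\times\mathbb R^d$ with $F^\circ((z,\bar s);(\xi,0))<0$. Then $A_s$ is Lipschitz equivalent to $A_{\bar s}$ for all $s$ near $\bar s$.*

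**Proof.** Restrict $s$ to a small compact interval $I$ centered at $\bar s$. The set $A:=\{(p,s)\mid s\in I,\ p\in A_s\}$ is compact. Its subset $A^-$ on which $\inf_yF<0$ is open in $\mathbb R^d\times I$. Thus $Z:=A\setminus A^-$ is compact.

At each $(p,\bar s)\in Z$, apply Lemma 2.1 and Theorem 3.1 with the parameter $(p,s)$ and $T=\mathbb R^d\times\{0\}$. After shrinking $I$, we obtain finitely many closed balls $U_1,\dots,U_J\subset\mathbb R^d$ whose interiors cover $Z_{\bar s}:=\{p\mid(p,\bar s)\in Z\}$. For each of them we have a closed half-space $H_j\subset\mathbb R^d$ and a bi-Lipschitz mapping $(p,s)\mapsto(\Psi_j(p,s),s)$ on $U_j\times I$ such that
$$(p,s)\in A\iff\Psi_j(p,s)\in H_j.\tag{7}$$
Choose smooth functions $\chi_j\ge0$ with supports in $\operatorname{int}U_j$, whose sum is at most one and equals one on an open set $O\supset Z_{\bar s}$. For fixed $s$ near $\bar s$ and $j=0,\dots,J$, put
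$$\sigma_j(p):=\bar s+(s-\bar s)\sum_{i\le j}\chi_i(p),\qquad E_j:=\{p\mid(p,\sigma_j(p))\in A\}.$$

Then $E_0=A_{\bar s}$, and $E_J$ agrees with $A_s$ on $O$. By compactness, there is an interval around $\bar s$ such that $(p,s')\notin Z$ for all $s'$ in this interval and all $p\notin O$. For such $p$, the set of $s'$ in this interval with $(p,s')\in A$ is both open and closed, so membership does not depend on $s'$. Therefore $E_J=A_s$.

It remains to compare $E_{j-1}$ with $E_j$. On $U_j$ put
$$\Gamma(p):=\Psi_j(p,\sigma_{j-1}(p)),\qquad\Gamma'(p):=\Psi_j(p,\sigma_j(p)).$$
The Lipschitz constants of the $\sigma_i$ are $O(|s-\bar s|)$, so both mappings are bi-Lipschitz for $s$ close to $\bar s$. They agree near the boundary sphere of $U_j$. By the Jordan-Brouwer theorem and invariance of domain, they have the same image. Hence $(\Gamma')^{-1}\circ\Gamma$, extended by the identity, is a bi-Lipschitz homeomorphism of $\mathbb R^d$. By (7), it maps $E_{j-1}$ onto $E_j$. □

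## 4 The Interior of the Domain

We first translate Theorem 3.1 to inequality systems.

**Proposition 4.1** *Let $g$ be a partially convex system which satisfies MFCQ over $\bar p$. Let $X(\bar p)$ be nonempty and bounded, and let it violate the Slater condition. Then there are a chart $\Psi$ at $\bar p$ and a unit vector $e$ such that, near $\bar p$,*
$$p\in\operatorname{dom}X\iff\langle e,\Psi(p)-\bar p\rangle\le0,$$
*with strict inequality exactly if $X(p)$ satisfies the Slater condition. In particular, $\bar p\notin\operatorname{int}\operatorname{dom}X$.*

**Proof.** For $F:=\max_ig_i$ we have $h(\bar p)=0$ and $S=X(\bar p)$, so Theorem 3.1 applies with $T=\mathbb R^d$. The Slater condition means $h(p)<0$. By Lemma 2.1, $\operatorname{dom}X$ coincides with $\{h\le0\}$ near $\bar p$. □

The first part of the next theorem needs no boundedness. All neighborhoods in it are taken in $\mathbb R^n$.

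**Theorem 4.2** *Let MFCQ hold everywhere in each $W_\nu$, and let $\bar x\in\operatorname{dom}V$. The following statements are equivalent:*

*(a) All sets $X_\nu(\bar x^{-\nu})$ satisfy the Slater condition.*

*(b) $V$ is finite and Lipschitz continuous near $\bar x$.*

*(c) $V$ is bounded from below near $\bar x$.*

*If $\Omega(\bar x)$ is bounded, they are also equivalent to*

*(d) $\bar x\in\operatorname{int}\operatorname{dom}V$.*

*In particular, (2) holds if $\Omega(x)$ is bounded for each $x\in W$.*

**Proof.** Let $\ell$ bound all $\|\nabla_{x^\nu}\theta_\nu(x)\|$ near $\bar x$. By convexity, the bracket in (1) is at most
$$\ell\,\|y-x^\nu\|-\frac\alpha2\|y-x^\nu\|^2.\tag{8}$$
In particular, all $V_\nu$ are bounded from above near $\bar x$. For a given player we write $X=X_\nu$, $p=x^{-\nu}$ and $F=\max_ig_i^\nu$.

The implication (a) ⇒ (b) is standard. Choose $\hat y$ and $\sigma>0$ with $F(\hat y,p)\le-\sigma$ near $\bar p$. Then $V_\nu$ is bounded from below near $\bar x$, so by (8) the maximizers in (1) stay in a bounded set. If $y$ is the maximizer at $x$, and $x'$ is another point near $\bar x$, then $F(y,p')\le L\|p-p'\|$ with a uniform constant $L$. By convexity,
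$$y+t(\hat y-y)\in X(p')\qquad\text{for }t:=L\|p-p'\|/\sigma\le1.$$
Inserting this point into (1) gives $V_\nu(x')\ge V_\nu(x)-C\|x-x'\|$ with a uniform $C$, which proves (b).

Clearly, (b) implies (c) and (d).

Now let $X(\bar p)$ violate the Slater condition for some player $\nu$. If $\Omega(\bar x)$ is bounded, Proposition 4.1 shows that (d) fails.

To see that (c) fails in any case, fix $y_0\in X(\bar p)$ and $R>0$, and append the constraint $\|y-y_0\|^2-R^2\le0$. The enlarged system still satisfies MFCQ over $\bar p$. Indeed, an original constraint which is active at $(y,\bar p)$ satisfies
$$D_yg_i^\nu(y,\bar p)(y_0-y)\le g_i^\nu(y_0,\bar p)\le0,$$
so an MFCQ vector $(w,v)$ may be replaced by $(w+M(y_0-y),v)$ with large $M$.

By Proposition 4.1, every neighborhood of $\bar p$ contains some $p$ with $X(p)\cap B(y_0,R)=\emptyset$. As $R$ is arbitrary, (8) shows that $V_\nu(\bar x^\nu,\cdot)$ is not bounded from below near $\bar p$. The other summands of $V$ are bounded from above, so (c) fails. □

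**Example 4.3** Boundedness cannot be omitted from the last two assertions. Let $N=2$, $n_1=n_2=1$,
$$g^1(x)=x_2+x_2^2x_1,\qquad g^2(x)=x_2^2-1.$$
The gradient $\nabla g^1(x)=(x_2^2,\,1+2x_1x_2)$ never vanishes, and MFCQ holds in $W_1$ and $W_2$. The set $X_1(x_2)$ is a half-line for $x_2\ne0$, and $X_1(0)=\mathbb R$. Hence $\operatorname{dom}V=\mathbb R^2$. On the other hand, $D_1=\mathbb R\times\{0\}$, so (2) is false. ◊

**Remark 4.4** Theorem 4.2 contains [8, Theorem 3.9]. Suppose that the sets $W_\nu$ are convex and that (d) holds. Then $\bar x$ is interior to a simplex in $\operatorname{dom}V$. Interpolating feasible replies at its vertices gives a bounded selection of $\Omega$ near $\bar x$, and hence (c). ◊

**Remark 4.5** Existence theorems in the tradition of [3] assume continuity of the strategy mappings. Under MFCQ in each $W_\nu$, nonemptiness can take its place. Let $K$ be nonempty, compact and convex, with $\Omega(x)\subset K$ for $x\in K$ and $\Omega(x)\neq\emptyset$ on a neighborhood of $K$. Theorem 4.2 yields the Slater conditions on $K$. The unique maximizers in (1) are then continuous on $K$ [9], and Brouwer's theorem provides a fixed point, which is an equilibrium. ◊

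## 5 The Boundary of the Domain

We now show that MFCQ is exactly the condition under which the domain is a manifold in a robust way. The necessity part adapts the idea from [6] of creating an isolated feasible point. For a perturbed system $\tilde g$, the feasible set mapping is denoted by $\tilde X$.

**Theorem 5.1** *Let $g$ be a partially convex system, and let $X(\bar p)$ be nonempty and bounded. The following statements are equivalent:*

*(a) MFCQ holds over $\bar p$.*

*(b) There is a neighborhood $P$ of $\bar p$ such that, for all partially convex $\tilde g$ sufficiently close to $g$, the set $\operatorname{dom}\tilde X$ is weakly Lipschitz at each of its points in $P$.*

*(c) For all partially convex $\tilde g$ sufficiently close to $g$, the point $\bar p$ is not an isolated point of $\operatorname{dom}\tilde X$.*

**Proof.** Assume (a). Choose $y_0\in X(\bar p)$ and $R$ with $X(\bar p)\subset\operatorname{int}B(y_0,R)$. For $(\tilde g,p)$ near $(g,\bar p)$, the function $\tilde F:=\max_i\tilde g_i$ satisfies
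$$\tilde F(y,p)>\max\{0,\tilde F(y_0,p)\}\qquad\text{for }\|y-y_0\|=R.$$
By convexity, $\tilde X(p)\subset B(y_0,R)$.

Moreover, $\tilde g$ satisfies MFCQ over $p$ for all $(\tilde g,p)$ close enough to $(g,\bar p)$. Otherwise, a sequence of points violating MFCQ would converge to some $(y,\bar p)$ with $y\in X(\bar p)$, and an MFCQ vector at this limit would serve for almost all members of the sequence.

If $\tilde X(p)$ satisfies the Slater condition, then $p\in\operatorname{int}\operatorname{dom}\tilde X$. At the other points of $\operatorname{dom}\tilde X$ near $\bar p$, Proposition 4.1 applies. This proves (b), and (b) clearly implies (c).

Finally, let MFCQ fail at some $(\bar y,\bar p)\in\operatorname{gph}X$, which we take to be $(0,0)$. By Gordan's lemma, some convex combination $L=\sum_i\lambda_ig_i$ of active constraints has $L(0,0)=0$ and $\nabla L(0,0)=0$. For $\varepsilon>0$, fact (D) shows that
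$$\mu(p):=\min_y\big(L(y,p)+\varepsilon\|y\|^2\big)$$
is $C^1$ with $\mu(0)=0$ and $\nabla\mu(0)=0$. Let $\chi$ be a smooth function with compact support which equals one near $0$, and put
$$\tilde g_i(y,p):=g_i(y,p)+\varepsilon\|y\|^2+\chi(p/\rho)\big(\|p\|^2-\mu(p)\big).$$
This system is partially convex. The last term tends to zero in the $C^1$ norm as $\rho\searrow0$. Choosing first $\varepsilon$ and then $\rho$ small thus brings $\tilde g$ arbitrarily close to $g$.

We have $0\in\tilde X(0)$, whereas $\min_y\sum_i\lambda_i\tilde g_i(y,p)=\|p\|^2$ near $0$. Hence $0$ is isolated in $\operatorname{dom}\tilde X$, and (c) fails. □

**Corollary 5.2** *Let $\Omega(\bar x)$ be nonempty and bounded.*

*(a) If the stacked system satisfies MFCQ over $\bar x$, then $\operatorname{dom}V$ is weakly Lipschitz at each of its points in a neighborhood of $\bar x$. This persists, on the same neighborhood, under all sufficiently small player convex perturbations of the constraints.*

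*(b) For $N=2$, the conclusion of (a) holds if and only if each $g^\nu$ satisfies MFCQ over $\bar x^{-\nu}$.*

**Proof.** Part (a) follows from Theorem 5.1 with $X=\Omega$. For $N=2$, the two blocks of the stacked system involve the disjoint variables $(y^1,x^2)$ and $(y^2,x^1)$. Their MFCQ vectors can therefore be combined.

Conversely, suppose that $g^\nu$ violates MFCQ over $\bar x^{-\nu}$. Then an arbitrarily small perturbation isolates $\bar x^{-\nu}$ in $\operatorname{dom}X_\nu$. The perturbed set $\operatorname{dom}V$ contains $\bar x$ but has no interior points near $\bar x$. □

For $N\ge3$, MFCQ in each $W_\nu$ does not suffice in Corollary 5.2: the constraints $g^1=x_1^2-x_3$, $g^2=x_2^2+x_3$, $g^3=x_3^2-1$ give $\operatorname{dom}V=\{x_3=0\}$. Boundedness is needed in Theorem 5.1 as well: the domain of $p_1+p_2y\le0$ is the plane with an open ray removed.

The next example shows that the charts cannot be replaced by epigraph representations.

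**Example 5.3** Let player 1 control $y\in\mathbb R$, and let player 2 control $p\in\mathbb R^3$ subject to $\|p\|^2\le1$. The constraints of player 1 are
$$yp_2+(1-y)p_3\le0,\qquad(1-y)p_1-yp_3\le0,\qquad0\le y\le1 .$$
The $p$-gradients $(0,y,1-y)$ and $(1-y,0,-y)$ of the first two constraints are linearly independent for every $y$. The bounds on $y$ do not involve $p$, and at most one of them is active. Thus even the linear independence constraint qualification holds throughout $W_1$.

For $p_3<0$, the second constraint forces $p_1\le0$, and then $y=0$ is feasible. For $p_3>0$, the first constraint forces $p_2\le0$, and then $y=1$ is feasible. For $p_3=0$, the system is solvable exactly if $\min\{p_1,p_2\}\le0$. Hence $\operatorname{dom}V=\mathbb R\times D$ with
$$D=\operatorname{dom}X_1=\{p_1\le0,\ p_3\le0\}\cup\{p_2\le0,\ p_3\ge0\}.$$
This is the corner of the *crossed bricks*, the standard example of a weakly Lipschitz domain which is not a Lipschitz domain [11].

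Suppose that $D$ were the epigraph of a continuous function near $0$, with vertical direction $v$. Then $p+tv\in\operatorname{int}D$ for all $p\in D$ near $0$ and all small $t>0$. For small $\varepsilon>0$, the set $D$ equals $\{p_3\le0\}$ near $(-\varepsilon,\varepsilon,0)$, which forces $v_3<0$. Near $(\varepsilon,-\varepsilon,0)$ it equals $\{p_3\ge0\}$, which forces $v_3>0$. This is a contradiction.

For the same reason, the marginal function $h$ of player 1 has no direction with $h^\circ(0;v)<0$. So $0$ is a Clarke critical point of $h$, and yet Theorem 3.1 transforms $h$ into a nonzero linear function. ◊

We conclude with the global classification. A *compact $C^1$ domain* is a compact set $\{f\le0\}\subset\mathbb R^d$, where $f$ is $C^1$ and $\nabla f\ne0$ on $\{f=0\}$.

**Theorem 5.4** *Let $g$ be a partially convex system such that $\operatorname{gph}X$ is compact and satisfies MFCQ everywhere.*

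*(a) The set $\operatorname{dom}X$ is Lipschitz equivalent to a compact $C^1$ domain. Conversely, every compact $C^1$ domain is the domain of such a system.*

*(b) Let $B\supset\operatorname{gph}X$ be a closed ball. If $\tilde g$ is partially convex and sufficiently $C^1$-close to $g$ on $B$, and if $\operatorname{gph}\tilde X\subset B$, then $\operatorname{dom}\tilde X$ is Lipschitz equivalent to $\operatorname{dom}X$.*

**Proof.** (a) We use the usual entropic smoothing. With $z=(y,p)$ and the standard simplex $\Delta\subset\mathbb R^m$, put
$$F(z,s):=|s|\,\|y\|^2+\max_{\lambda\in\Delta}\sum_i\big(\lambda_ig_i(z)-|s|\,\lambda_i\log\lambda_i\big).$$
This function is locally Lipschitz and convex in $y$. It satisfies $F(z,s)\ge F(z,0)=\max_ig_i(z)$, so all sets $\{F(\cdot,s)\le0\}$ lie in $\operatorname{gph}X$. For $s\ne0$, the maximum equals $|s|\log\sum_i\exp(g_i(z)/|s|)$, and
$$\nabla_zF(z,s)=(2|s|y,0)+\sum_i\lambda_i\nabla g_i(z),$$
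where $\lambda\in\Delta$ is proportional to $(\exp(g_i(z)/|s|))_i$.

Let $\bar z$ be a zero of $F(\cdot,0)$ with MFCQ vector $\xi$. As $(z,s)\to(\bar z,0)$, the weights of the constraints which are inactive at $\bar z$ tend to zero. Hence, for some $\kappa>0$,
$$\langle\nabla_zF(z,s),\xi\rangle\le-\kappa\qquad\text{for all }(z,s)\text{ near }(\bar z,0)\text{ with }s\ne0.\tag{9}$$
The resulting bound on difference quotients extends to $s=0$ by continuity, so $F^\circ((\bar z,0);(\xi,0))<0$. By Theorem 3.4, $\operatorname{dom}X$ is Lipschitz equivalent to the compact set $\{\mu_s\le0\}$ for small $s>0$, where $\mu_s(p):=\min_yF(y,p,s)$.

By (D), the function $\mu_s$ is $C^1$. For $s\to0$, the zeros of $F(\cdot,s)$ accumulate only at zeros of $F(\cdot,0)$. By (9) and compactness, $\nabla_zF$ therefore does not vanish at them for small $s>0$. At a minimizer in $y$ we have $\nabla_yF=0$. Thus $\nabla\mu_s=\nabla_pF\ne0$ on $\{\mu_s=0\}$, as required.

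Conversely, a compact $C^1$ domain $\{f\le0\}$ is the domain of the constraint $\|y\|^2+f(p)\le0$. This constraint has a compact graph and satisfies MFCQ.

(b) Let $\tau(s)$ be the projection of $s$ onto $[0,1]$, and put
$$F(z,s):=(1-\tau(s))\max_ig_i(z)+\tau(s)\max_i\tilde g_i(z).$$
All sets $\{F(\cdot,s)\le0\}$ lie in $\operatorname{gph}X\cup\operatorname{gph}\tilde X\subset B$. If $I(z)$ and $\tilde I(z)$ are the index sets at which the two maxima are attained, then
$$F^\circ((z,s);(\xi,0))\le(1-\tau(s))\max_{i\in I(z)}Dg_i(z)\xi+\tau(s)\max_{i\in\tilde I(z)}D\tilde g_i(z)\xi .$$
For $\tilde g$ close to $g$, the right-hand side can be made negative at every zero $(z,s)$ of $F$. Otherwise, along a sequence $\tilde g\to g$, exceptional points $z$ would converge to some $\bar z$ with $\max_ig_i(\bar z)=0$. Eventually both index sets consist of constraints active at $\bar z$, and an MFCQ vector at $\bar z$ gives a contradiction.

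Thus Theorem 3.4 applies at every $\bar s\in[0,1]$. The assertion follows because $[0,1]$ is connected. □

## 6 Final Remarks

For bounded strategy sets and under MFCQ, player convexity prevents the projection of $W_\nu$ from creating any singularity that is visible in bi-Lipschitz coordinates. The Slater condition fails exactly on the boundary of the resulting manifold. Proposition 4.1 and Theorems 5.1 and 5.4 do not use the block structure of a game, so they also apply to the constraint mappings of quasi-variational inequalities.

Two points are left open. For $N\ge3$, Corollary 5.2 gives only a sufficient condition, because the perturbation in the proof of Theorem 5.1 need not preserve the block structure of the stacked system. Furthermore, our charts are compositions of many slides, and we have not determined how large their Lipschitz constants must be.
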